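\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\Ei}{\mathbb{E}_i}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\inv}{^{-1}}
\DeclareMathOperator{\tr}{tr}

\title{Principal component analysis for Gaussian process posteriors in a dimension independent of the number of tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GP-PCA fits a flat subspace of rank $L$ to a set of Gaussian process (GP) posteriors with a common prior. The reduction theorem of Ishibashi and Akaho turns it into PCA for $N$-variate Gaussians, where $N$ is the total number of inputs of all tasks. This paper removes the dependence on $N$. We prove that $\lceil (L+1)(8t+2t^2/\varepsilon)\rceil$ linear inducing variables suffice to come within $\varepsilon$ nats per task of the global optimum. Here $t$ measures the size of a single task, and it is $O(n)$ for tasks with $n$ bounded observations. The bound holds for both the exponential and the mixture version of GP-PCA, for any number of tasks, and with no assumption on the spectrum of the kernel. A lower bound shows that it is optimal up to an absolute constant, jointly in $L$, $t$ and $\varepsilon$ (for the mixture version, when $\varepsilon/t$ is small). We also prove that the exact reduction holds for global minimizers, and that the inputs of a few random tasks are provably good inducing points.
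\end{abstract}

\section{Introduction}

Meta-learning uses many small related tasks to improve the prediction on each of them. When every task is a Gaussian process (GP) regression, its outcome is a posterior distribution, and one can look for low-dimensional structure in the set of posteriors. \citet{IA} proposed to do so by fitting a flat subspace of rank $L$ under the Kullback--Leibler (KL) divergence. The method is called GP-PCA. It has an exponential version, GP-ePCA, and a mixture version, GP-mPCA.

Their main theorem states that, under a common prior, GP-PCA is equivalent to PCA for the distributions of the function values at the $N$ pooled training inputs. This makes the problem finite, but its dimension still grows with the number of tasks. With $I$ tasks of $n$ observations each, $N$ can be $In$, and an iteration costs $O(I^4n^3)$. They therefore use $m\ll N$ inducing points in practice, without a bound on the resulting loss.

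We determine how large the dimension has to be. Let $t$ be the task size defined in Eq.~\eqref{eq:t} below. We show that GP-PCA reduces to PCA for Gaussians of dimension
\[
 m=\bigl\lceil (L+1)(8t+2t^2/\varepsilon)\bigr\rceil
\]
at a loss of at most $\varepsilon$ nats per task, and that this order cannot be improved. The number of tasks does not appear, and neither does the input dimension or the smoothness of the kernel. The reduction is made by an affine map, as in the original theorem, with the $N$ function values replaced by $m$ linear combinations of them.

We add two further results. The argument of \citet[Lemma~3]{IA} shows that a solution of the reduced problem is a stationary point of the original one. Since the objective is not convex, this leaves global optimality open, and we prove it. We also give a guarantee for ordinary inducing points that are chosen before any optimization.

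Section~2 describes the setting and the idea of the proof. Section~3 writes both versions of PCA as one matrix problem. Section~4 states the main theorems and proves the upper bound. Section~5 treats the choice of inducing variables and related works. Section~6 proves the lower bound, and Section~7 concludes.

\section{Conventional reduction of GP posteriors and our approach}

\subsection{Gaussian process (GP)}

The common prior is a GP with mean function $\mu_0$ and kernel $k$. Task $i\in\{1,\dots,I\}$ has inputs $X_i=\{x_{ia}\}_{a=1}^{N_i}$ and outputs $y_{ia}$, observed with independent Gaussian noise of variance $\beta\inv$. Put $\tilde y_{ia}=y_{ia}-\mu_0(x_{ia})$ and $X=\bigcup_iX_i$, and let $X_+$ be any finite test set.

Let $\phi(x)=k(\cdot,x)$ be the feature of $x$ in the reproducing kernel Hilbert space (RKHS). For a finite set $Z$, let $H_Z$ be the span of $\{\phi(x):x\in Z\}$, and put $H=H_{X\cup X_+}$. On $X\cup X_+$ the prior is the law of
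\[
 f(x)=\mu_0(x)+\langle\phi(x),z\rangle,\qquad z\sim\mathcal N(0,\vI)\ \text{on } H .
\]
The map from $z$ to the function values is affine and injective. It preserves the KL divergence and both kinds of flatness, so we work with $z$. The $i$-th posterior is $p_i=\mathcal N(\mu_i,\Sigma_i)$, where
\begin{equation}\label{eq:post}
 \Sigma_i\inv=\vI+\beta\sum_a\phi(x_{ia})\phi(x_{ia})\T,\qquad
 \Sigma_i\inv\mu_i=\beta\sum_a\tilde y_{ia}\phi(x_{ia}).
\end{equation}

We measure the size of the tasks by
\begin{equation}\label{eq:t}
\begin{aligned}
 t_{\mathrm e}&=\max_i\bigl\{\tr(\vI-\Sigma_i)+\|\mu_i\|^2+2\|\mu_i\|\bigr\},\\
 t_{\mathrm m}&=\max_i\ \beta\sum_a\bigl\{k(x_{ia},x_{ia})+\tilde y_{ia}^2\bigr\}.
\end{aligned}
\end{equation}
Throughout, $t$ is a positive number with $t\ge t_{\mathrm e}$ for GP-ePCA and $t\ge t_{\mathrm m}$ for GP-mPCA.

The term $\tr(\vI-\Sigma_i)$ is the effective number of degrees of freedom of task $i$. It is at most $N_i$ for every kernel and noise level. The term $\|\mu_i\|$ is the RKHS distance between the posterior and prior mean functions. It satisfies $\|\mu_i\|^2\le\frac\beta4\sum_a\tilde y_{ia}^2$, and if the outputs are drawn from the model, then the expectation of $\|\mu_i\|^2$ equals $\tr(\vI-\Sigma_i)$. In particular, both sizes are $O(n)$ when $N_i\le n$ and the numbers $\beta k(x,x)$ and $\beta\tilde y_{ia}^2$ are bounded.

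\subsection{Conventional reduction}

Every $p_i$ coincides with the prior in the directions orthogonal to $H_X$. This is the basis of the reduction of \citet{IA}. A smaller dimension is usually sought by approximating each posterior with inducing variables \citep{Titsias}. The guarantees for this step depend on the decay of the kernel spectrum \citep{Burt}, and some such condition is necessary. For example, suppose that the tasks observe mutually orthogonal unit features with $\beta=1$. Then any $m\le N/2$ shared inducing variables leave an average error of order $n$ in the posteriors (see Eq.~\eqref{eq:orth}).

\subsection{Our approach}

We approximate the fitted subspace, and we make no attempt to approximate the posteriors. At an optimum, the $L+1$ matrices that span the subspace solve a linear system. Its right-hand side is a weighted average of the prior-to-posterior updates of the tasks. This average has nuclear norm $O(\sqrt{L+1}\,t)$, so it is close to a matrix of low rank.

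The difficulty is that the system depends on the solution and can be arbitrarily ill-conditioned. We show that, in a suitable basis, it has only $O((L+1)t)$ small eigenvalues. Each of them can be neutralized by one additional inducing variable.

\section{Information geometry-based dimensionality reduction for Gaussians}

\subsection{Flat subspaces and PCA}

For a subspace $V\subset H$, let $\cS(V)$ be the set of nondegenerate Gaussians on $V$. The e-coordinate of $\mathcal N(\mu,\Sigma)$ is $(\Sigma\inv\mu,-\frac12\Sigma\inv)$, and its m-coordinate is $(\mu,\Sigma+\mu\mu\T)$.

An \emph{e-fit of rank $L$} is a tuple $(q_1,\dots,q_I)$ of Gaussians whose e-coordinates lie in an affine subspace of dimension at most $L$. An \emph{m-fit} is defined in the same way with m-coordinates. Write $\Ei$ for the average $\frac1I\sum_{i=1}^I$. Then e-PCA minimizes $\Ei\KL{p_i}{q_i}$ over e-fits, and m-PCA minimizes $\Ei\KL{q_i}{p_i}$ over m-fits \citep{Collins,Akaho}. GP-ePCA and GP-mPCA are these two problems on $\cS(H)$.

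\subsection{A common matrix form}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\tr(A\T B)$. Adjoin a unit vector $e_0$ to $H$, and let $J$ be the orthogonal projection of $\R e_0\oplus H$ onto $H$. Following \citet{Calvo}, we represent $q=\mathcal N(\mu,\Sigma)$ by
\[
 \Gamma(q)=\begin{pmatrix}1&\mu\T\\ \mu&\Sigma+\mu\mu\T\end{pmatrix},\qquad
 \Gamma(q)\inv=\begin{pmatrix}1+\mu\T\Sigma\inv\mu&-\mu\T\Sigma\inv\\ -\Sigma\inv\mu&\Sigma\inv\end{pmatrix}.
\]
Thus $\Gamma(q)J$ lists the m-coordinate, and $\Gamma(q)\inv J$ lists the e-coordinate up to constant factors. Define
\[
 D_i=\Gamma(p_i)-\vI\quad\text{for GP-ePCA},\qquad
 D_i=\beta\sum_a\psi_{ia}\psi_{ia}\T\quad\text{for GP-mPCA},
\]
where $\psi_{ia}=-\tilde y_{ia}e_0+\phi(x_{ia})$. For $Y\succ0$ put
\[
 h(Y)=\tr(Y-\vI)-\log\det Y\ge0,\qquad
 \ell_i(Y)=h(Y)+\langle D_i,Y-\vI\rangle .
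\]

Given positive definite matrices $Y_1,\dots,Y_I$, write $\Delta_i=Y_i-\vI$. Each entry of $\Delta_iJ$, viewed as a function of $i$, is a vector in $\R^I$. Let $\cW\subset\R^I$ be the span of these vectors and of $(1,\dots,1)$. We call the tuple $(Y_i)$ \emph{admissible} if $\dim\cW\le L+1$ and, in the case of GP-mPCA, $(Y_i)_{00}=1$ for all $i$. The condition on $\cW$ says exactly that the matrices $Y_iJ$ lie in an affine subspace of dimension at most $L$. Section~4.2 shows that both versions of GP-PCA amount to minimizing $\Ei\ell_i(Y_i)$ over admissible tuples.

\section{PCA for Gaussian processes in a task-independent dimension}

\subsection{Definition of the reduced problem and main theorems}

\begin{definition}
For a subspace $V\subset H$, define $\cL_V:\cS(V)\to\cS(H)$ by
\[
 \cL_V(q)=q\otimes\mathcal N(0,\vI_{H\ominus V}),
\]
and let $\cT(V)$ be its image. Let $E_L(V)$ be the minimum of the GP-ePCA or GP-mPCA objective over the fits of rank $L$ that lie in $\cT(V)$.
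\end{definition}

The map $\cL_V$ is affine in both coordinate systems. An orthonormal basis $v_1,\dots,v_m$ of $V$ gives inducing variables $u_j=\langle v_j,z\rangle$, and $\cL_V(q)$ is the process $q(u)\,p(f\mid u)$, where $p(f\mid u)$ is the conditional prior. If $V\subset H_X$, each $u_j$ is a linear combination of the values $f(x)-\mu_0(x)$, $x\in X$. The choice $V=H_Z$ corresponds to inducing points $Z$. In the notation of \citet{IA}, $\cS(H)$, $\cS(H_X)$ and $\cT(H_X)$ are $\cS^*$, $\cS$ and $\cT^*$.

Computing $E_L(V)$ is an ordinary PCA problem on $\cS(V)$. Indeed, up to terms that do not depend on $q$,
\[
 \KL{p_i}{\cL_V(q)}=\KL{p_i^V}{q},\qquad
 \KL{\cL_V(q)}{p_i}=\KL{q}{\tilde p_i^V}.
\]
Here $p_i^V$ is the marginal of $p_i$ on $V$. The distribution $\tilde p_i^V$ is the variational posterior of \citet{Titsias}, obtained by projecting the features in Eq.~\eqref{eq:post} onto $V$.

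The following theorems apply to both versions of GP-PCA and to every $L\ge0$. The first is the reduction of \citet{IA}, stated for global minimizers.

\begin{theorem}\label{thm:exact}
The minimum $E_L(H)$ is attained, and every fit that attains it lies in $\cT(H_X)$. Hence $E_L(H)=E_L(H_X)$ for every test set, and the optimal fits on $\cS(H)$ are exactly the images under $\cL_{H_X}$ of the optimal fits on $\cS(H_X)$.
\end{theorem}

Our main theorem replaces $H_X$ by a subspace whose dimension is independent of $I$ and $N$.

\begin{theorem}\label{thm:main}
For every integer $m>8(L+1)t$ there is a subspace $V\subset H_X$, independent of the test set, such that $\dim V\le m$ and
\[
 0\le E_L(V)-E_L(H)\le\frac{2(L+1)t^2}{m-8(L+1)t}.
\]
\end{theorem}

Both the rate and the threshold on $m$ have the right order.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ be an integer. In both statements below, every task has $n$ observations and $H_X$ is the whole RKHS.
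\begin{enumerate}
\item[(i)] For every integer $m\ge(L+1)n$ there is a set of tasks with $\beta=1$ and $t_{\mathrm e},t_{\mathrm m}\le n$ such that every $V$ with $\dim V\le m$ satisfies
\[
 E_L(V)-E_L(H)>\frac{(L+1)n^2}{11000\,m}.
\]
\item[(ii)] For GP-ePCA and every $\varepsilon>0$, there is a set of tasks with $t_{\mathrm e}\le n$ such that every $V$ with $\dim V<(L+1)n$ satisfies $E_L(V)-E_L(H)>\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $m^*(L,t,\varepsilon)$ be the least $m$ such that every problem of task size at most $t$ has a subspace $V$ with $\dim V\le m$ and $E_L(V)\le E_L(H)+\varepsilon$. For $t\ge1$,
\[
 m^*(L,t,\varepsilon)=\Theta\bigl((L+1)(t+t^2/\varepsilon)\bigr)
\]
with absolute constants. This holds for all $\varepsilon>0$ for GP-ePCA, and for $0<\varepsilon\le t/22000$ for GP-mPCA.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound take $n=\lfloor t\rfloor\ge t/2$. Part (i) of Theorem~\ref{thm:lower} excludes all $m$ with $(L+1)n\le m\le(L+1)n^2/(11000\varepsilon)$. The values $m<(L+1)n$ are excluded by part (ii) for GP-ePCA. For GP-mPCA they are excluded by part (i) with $m=(L+1)n$, since $\varepsilon\le n/11000$.
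\end{proof}

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:main}}

Let $Q_V$ be the orthogonal projection of $\R e_0\oplus H$ onto $H\ominus V$. We say that a tuple is \emph{supported on $V$} if $\Delta_iQ_V=0$ for all $i$.

\begin{lemma}\label{lem:form}
We have $\vI+D_i\succ0$, $\|D_i\|_1\le t$, and $D_iv=0$ for $v\in H\ominus H_{X_i}$. For every $V$, the function $\Ei\ell_i(Y_i)$ attains its minimum over the admissible tuples supported on $V$. This minimum is $2E_L(V)-c_0$, where $c_0$ does not depend on $V$. The minimizers correspond to the optimal fits in $\cT(V)$ through $Y_i=\Gamma(q_i)\inv$ for GP-ePCA and $Y_i=\Gamma(q_i)$ for GP-mPCA.
\end{lemma}

Fix an admissible tuple and put $r=\dim\cW\le L+1$. Choose any basis of $\cW$, and let $w_i\in\R^r$ list the $i$-th coordinates of the basis vectors. There are unique matrices $U_1,\dots,U_r$ such that $\Delta_iJ=\sum_lw_{il}U_l$. Let $U$ be the block column formed by them, and define
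\[
 B=\Ei[w_i\otimes D_iJ],\qquad \cF=\Ei[w_iw_i\T\otimes Y_i\inv]\succ0 .
\]
So $B$ is the block column with blocks $B_l=\Ei[w_{il}D_iJ]$. The proof rests on three statements.
\begin{enumerate}
\item[(S1)] Restricting the tuple to $V$ costs at most $\|BQ_V\|_F\|UQ_V\|_F$ nats per task.
\item[(S2)] At an optimum, $U=-\cF\inv B$.
\item[(S3)] At an optimum, the basis can be chosen so that $\cF$ has few small eigenvalues and $B$ has a small nuclear norm.
\end{enumerate}
The next three lemmas make these precise. The proofs of all lemmas in this section are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:compress}
Let $(Y_i)$ be admissible, $Q=Q_V$, $P=\vI-Q$ and $Y_i'=PY_iP+Q$. Then $(Y_i')$ is admissible and supported on $V$, and
\[
 \Ei\ell_i(Y_i')-\Ei\ell_i(Y_i)\le2\|BQ\|_F\|UQ\|_F-\Ei\bigl[h(Y_i)-h(Y_i')\bigr].
\]
The last average is nonnegative, and it is zero only if $Y_i'=Y_i$ for all $i$.
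\end{lemma}

Let $\lambda_{i1}\ge\lambda_{i2}\ge\cdots$ be the eigenvalues of $Y_i$, with orthonormal eigenvectors $v_{ij}$. Put
\[
 g_{ij}=v_{ij}\T(\vI+D_i)v_{ij}>0,\qquad
 \delta_{ij}=\bigl(\sqrt{g_{ij}\lambda_{ij}}-\lambda_{ij}^{-1/2}\bigr)^2 .
\]
The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm. Also, $\delta_{ij}\ge g_{ij}\lambda_{ij}-2\sqrt{g_{ij}}$. Therefore
\begin{equation}\label{eq:basic}
 \sum_j|g_{ij}-1|\le t,\qquad
 \lambda_{ij}\le\frac2{\sqrt{g_{ij}}}+\frac{\delta_{ij}}{g_{ij}} .
\end{equation}

\begin{lemma}\label{lem:stat}
Let $(Y_i)$ be a local minimizer of $\Ei\ell_i(Y_i)$ among admissible tuples. Then $\cF U=-B$ in every basis of $\cW$, and $\Ei\sum_j\delta_{ij}\le t$.
\end{lemma}

\begin{lemma}\label{lem:basis}
Let $(Y_i)$ be as in Lemma~\ref{lem:stat}, and suppose that $\dim H\ge4t$. Put $\nu=\lceil4t\rceil$ and $\tau_i=\lambda_{i\nu}$, and choose the basis of $\cW$ so that $\Ei[w_iw_i\T/\tau_i]=\vI_r$. Then $\cF$ has at most $8rt$ eigenvalues below $1/2$, and $\|B\|_1\le2\sqrt r\,t$.
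\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:form} a global minimizer $(Y_i)$ exists, and $D_iQ=0$ for $Q=Q_{H_X}$. Hence $BQ=0$. If $Y_i'\ne Y_i$ for some $i$, Lemma~\ref{lem:compress} would give an admissible tuple with a strictly smaller objective. So the minimizer is supported on $H_X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:exact} we may take $H=H_X$. If $\dim H\le m$, take $V=H$. Otherwise $\dim H>8t$. Take a global minimizer and the basis of Lemma~\ref{lem:basis}.

Let $K$ be the span of the eigenvectors of $\cF$ with eigenvalues below $1/2$, and put
\[
 p=m-\dim K\ge m-8(L+1)t>0 .
\]
Let $V_1$ be the span of the $p$ leading right singular vectors of $B$, omitting those with singular value zero. Define
\begin{equation}\label{eq:V}
 V=B\T K+V_1 .
\end{equation}
Since $B=BJ$, we have $V\subset H$, and clearly $\dim V\le m$. Put $Q=Q_V$.

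If $v\in H\ominus V$, then $Bv$ is orthogonal to $K$. Lemma~\ref{lem:stat} then gives $\|Uv\|=\|\cF\inv Bv\|\le2\|Bv\|$. Thus $\|UQ\|_F\le2\|BQ\|_F$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$. The range of $Q$ is orthogonal to $V_1$, so Lemmas~\ref{lem:tail} and~\ref{lem:basis} give
\[
 \|BQ\|_F^2\le\sum_{j>p}\sigma_j^2\le\frac{\|B\|_1^2}{4p}\le\frac{rt^2}{p}.
\]
By Lemmas~\ref{lem:form} and~\ref{lem:compress},
\[
 E_L(V)-E_L(H)\le\|BQ\|_F\|UQ\|_F\le\frac{2rt^2}{p}\le\frac{2(L+1)t^2}{m-8(L+1)t}.
\]
The difference is nonnegative because $\cT(V)\subset\cS(H)$.
\end{proof}

\section{Algorithms for choosing the inducing variables}

\subsection{Compressed GP-PCA}

The proof of Theorem~\ref{thm:main} gives a procedure that takes a fit as its input.
\begin{enumerate}
\item Compute the numbers $\tau_i$, and normalize the weights as in Lemma~\ref{lem:basis}.
\item Form $B$, $\cF$ and the subspace $V$ of Eq.~\eqref{eq:V}.
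\item Replace each $Y_i$ by $PY_iP+Q$.
\end{enumerate}
Only local optimality was used in Lemmas~\ref{lem:stat} and~\ref{lem:basis}. So the procedure compresses any local minimizer, with the same bound on the increase of the objective. However, $V$ depends on the fit, and each inducing variable may involve all training inputs. The next method has neither drawback, at the price of a worse dependence on the task size.

\subsection{Sparse GP-PCA with sampled tasks}

Put $\kappa=1+t_{\mathrm m}$ for GP-ePCA and $\kappa=1$ for GP-mPCA.

\begin{theorem}\label{thm:sample}
Draw $s$ tasks $i_1,\dots,i_s$ independently and uniformly, and let $Z$ be the union of their inputs. For every $L\ge0$,
\[
 \mathbb E\bigl[E_L(H_Z)\bigr]-E_L(H)\le\frac{4\kappa^2t^2(t+2)^2(L+1)}{s}.
\]
\end{theorem}

We need a bound that holds for every single task. Its proof is also in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:unif}
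Every global minimizer satisfies $\|Y_i\|\le\Lambda:=4\kappa^2(t+2)^2$ for all $i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Fix a global minimizer, and choose the basis of $\cW$ so that $\Ei[w_iw_i\T]=\vI_r$. Lemma~\ref{lem:unif} gives $\cF\succeq\Lambda\inv\vI$. Put $Q=Q_{H_Z}$. By Lemmas~\ref{lem:form}--\ref{lem:stat},
\[
 E_L(H_Z)-E_L(H)\le\Lambda\|BQ\|_F^2 .
\]
The matrix $\hat B=\frac1s\sum_{a=1}^sw_{i_a}\otimes D_{i_a}J$ is an unbiased estimate of $B$, and $\hat BQ=0$ by Lemma~\ref{lem:form}. Hence
\[
 \mathbb E\|BQ\|_F^2\le\mathbb E\|B-\hat B\|_F^2
 \le\frac1s\,\Ei\bigl[\|w_i\|^2\|D_i\|_F^2\bigr]\le\frac{(L+1)t^2}{s}.\qedhere
\]
\end{proof}

For tasks with a bounded number of observations and bounded $t_{\mathrm m}$, it follows that $O((L+1)/\varepsilon)$ inducing points suffice. Theorem~\ref{thm:lower}(i) shows that this order in $L$ and $\varepsilon$ is optimal. For fixed $L$ and $\varepsilon$, the cost $O(I|Z|^3)$ of an iteration is then linear in the number of tasks.

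The two methods can be combined. Lemmas~\ref{lem:compress}--\ref{lem:basis} use the data only through $\vI+D_i\succ0$ and $\|D_i\|_1\le t$, and both properties survive compression to $\R e_0\oplus H_Z$. So one can fit on $H_Z$ and then compress the fit to the dimension of Theorem~\ref{thm:main}. The two losses add.

\subsection{Related works}

The closest work is that of \citet{IA}, who formulated the problem and introduced the space $\cT(H_X)$ and the affine map onto it. Theorem~\ref{thm:exact} is their statement. What we add to it is the proof of existence and of global optimality.

For a single posterior, \citet{Burt} bound the number of inducing variables from above and below in terms of the kernel spectrum. \citet{Xun} bounds the loss of a given inducing subspace by a spectral term and a term for the mean. \citet{Spantini} and \citet{Carere} identify optimal low-rank updates of the prior covariance. These results concern the approximation of the posterior itself, which Theorem~\ref{thm:main} does not require.

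Subspaces shared by several covariance matrices are studied by \citet{Cook} and \citet{Wang}. Covariance matrices in an unknown low-dimensional affine family are studied by \citet{Soloveychik}. We know of no earlier bound on the dimension needed by a rank-constrained KL fit that is uniform in the number of distributions and in their spectra.

Several of our tools are classical. The last step of the proof of Theorem~\ref{thm:sample} is the variance argument used for low-rank approximation by \citet{FKV}. The reweighted basis in Lemma~\ref{lem:basis} is in the spirit of the change of density of \citet{Lewis}, although our weights come from the spectra of the fitted matrices.

\section{Worst-case sets of tasks}

This section proves Theorem~\ref{thm:lower}. Put $r=L+1$. We use the linear kernel $k(x,x')=x\T x'$ on a Euclidean space, with $\mu_0=0$ and all outputs equal to zero. Each task observes $n$ orthonormal inputs, and $\Pi_i$ denotes the projection onto their span. Then $t_{\mathrm e}\le n$, $t_{\mathrm m}=\beta n$ and $D_i=\alpha\Pi_i$, where $\alpha=-\beta/(1+\beta)$ for GP-ePCA and $\alpha=\beta$ for GP-mPCA.

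Let $\gamma(x)=x-\log(1+x)$, so that $h(\vI+C)=\tr\gamma(C)$. The formula $\gamma(x)=x^2\int_0^1u(1+ux)\inv\,du$ gives
\begin{equation}\label{eq:gamma}
 \gamma(x)\le x^2\quad(x\ge-\tfrac12),\qquad
 \gamma(x)\ge x^2/3\quad(|x|\le\tfrac12).
\end{equation}

Let $P_V$ be the projection onto $V$, and let $(Y_i)$ be admissible and supported on $V$. Put $\Delta_i'=P_V\Delta_iP_V$. Since $D_ie_0=0$ and $\Delta_iQ_V=0$, we have $\langle D_i,\Delta_i\rangle=\langle D_i,\Delta_i'\rangle$. Lemma~\ref{lem:pinch} then gives
\begin{equation}\label{eq:red}
 \ell_i(Y_i)\ge h(\vI+\Delta_i')+\alpha\langle\Pi_i,\Delta_i'\rangle .
\end{equation}
The matrices $\Delta_i'$ lie in a linear space $\mathcal U$ of symmetric matrices with $\dim\mathcal U\le r$.

\subsection{Clustered tasks: proof of (i)}

Take $\beta=1$, so that $\alpha\in\{-\frac12,1\}$, and put $d=\lceil228m/(rn)\rceil$. Then $228\le d\le229m/(rn)$. Let the input space have the orthonormal basis $e_{cja}$, where $1\le c\le r$, $1\le j\le n$ and $1\le a\le d$. For each cluster $c$ and each sign array $\eta\in\{\pm1\}^{n\times d}$ there is one task, with inputs
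\[
 x_j=d^{-1/2}\sum_a\eta_{ja}e_{cja},\qquad j=1,\dots,n .
\]
These inputs together span the whole space. Let $c(i)$ be the cluster of task $i$, and let $P_c$ be the projection onto the span of $\{e_{cja}\}_{j,a}$. The average of $\Pi_i$ over cluster $c$ is $P_c/d$.

\paragraph{The unrestricted problem.}
The tuple $Y_i=(\vI+\alpha P_{c(i)}/d)\inv$ takes $r$ values, so it is admissible. By Lemma~\ref{lem:conj} and Eq.~\eqref{eq:gamma}, its objective is
\begin{equation}\label{eq:full}
 \Ei\ell_i(Y_i)=-nd\,\gamma(\alpha/d)\le-\frac{\alpha^2n}{3d}.
\end{equation}

\paragraph{The restricted problem.}
Let $\dim V\le m$, and let $(Y_i)$ be admissible and supported on $V$. For any symmetric $T$, independence of the signs gives
\[
 \Ei\bigl\langle\Pi_i-P_{c(i)}/d,\,T\bigr\rangle^2
 =\frac1r\sum_{c,j}\frac2{d^2}\sum_{a\ne a'}\bigl(e_{cja}\T Te_{cja'}\bigr)^2
 \le\frac{2\|T\|_F^2}{rd^2}.
\]
Let $G_i$ be the orthogonal projection of $\Pi_i-P_{c(i)}/d$ onto $\mathcal U$. Summing over an orthonormal basis of $\mathcal U$, we obtain $\Ei\|G_i\|_F^2\le2/d^2$. Put
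\[
 C_i=\alpha\bigl(P_VP_{c(i)}P_V/d+G_i\bigr).
\]
Then $\alpha\langle\Pi_i,\Delta_i'\rangle=\langle C_i,\Delta_i'\rangle$.

If $\|G_i\|_F\le1/4$, then $\|C_i\|\le1/2$. In this case Eqs.~\eqref{eq:gamma} and~\eqref{eq:red} and Lemma~\ref{lem:conj} give
\[
 -\ell_i(Y_i)\le\|C_i\|_F^2\le2\alpha^2\Bigl(\frac{\tr(P_VP_{c(i)})}{d^2}+\|G_i\|_F^2\Bigr).
\]
By Markov's inequality, the other tasks form a fraction at most $32/d^2$. For them, Lemma~\ref{lem:conj} with $C=D_i$ gives $-\ell_i(Y_i)\le n\gamma(\alpha)\le\alpha^2n$. Since $\Ei\tr(P_VP_{c(i)})\le m/r$ and $1\le n\le m/r$,
\[
 -\Ei\ell_i(Y_i)\le\frac{\alpha^2}{d^2}\Bigl(\frac{2m}r+4+32n\Bigr)
 \le\frac{38\alpha^2m}{rd^2}\le\frac{\alpha^2n}{6d}.
\]
We compare this with Eq.~\eqref{eq:full}. Lemma~\ref{lem:form} and $\alpha^2\ge1/4$ yield
\[
 E_L(V)-E_L(H)\ge\frac{\alpha^2n}{12d}\ge\frac{rn^2}{48\cdot229\,m}>\frac{rn^2}{11000\,m}.
\]

\subsection{Orthogonal tasks: proof of (ii)}

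Take $I=r$ tasks whose inputs partition an orthonormal basis of $\R^{rn}$. The tuple $Y_i=(\vI+D_i)\inv$ is admissible and has objective $-n\gamma(\alpha)$. For a tuple supported on $V$, Eq.~\eqref{eq:red} and Lemma~\ref{lem:conj} give
\[
 -\ell_i(Y_i)\le\tr\gamma(\alpha P_V\Pi_iP_V)\le\gamma(\alpha)\tr(P_V\Pi_i).
\]
The second inequality holds because $\gamma$ is convex, $\gamma(0)=0$, and the eigenvalues of $P_V\Pi_iP_V$ lie in $[0,1]$. Averaging over $i$,
\begin{equation}\label{eq:orth}
 E_L(V)-E_L(H)\ge\frac{\gamma(\alpha)}2\Bigl(n-\frac{\dim V}{I}\Bigr).
\end{equation}
If $\dim V<rn$, the right-hand side is at least $\gamma(\alpha)/(2r)$. For GP-ePCA, $\alpha\to-1$ and $\gamma(\alpha)\to\infty$ as $\beta\to\infty$, while $t_{\mathrm e}\le n$. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion}

The dimension needed for GP-PCA is governed by the rank and by the size of one task. We proved that $O((L+1)(t+t^2/\varepsilon))$ linear inducing variables achieve an excess of $\varepsilon$ nats per task, for any number of tasks and any kernel, and we gave a matching lower bound. For inducing points chosen by sampling, our bound is optimal in $L$ and $\varepsilon$, but we have not determined the optimal dependence on the task size. The theorems compare optimal values. They do not assert that gradient descent finds a global optimum of the reduced problem.

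\appendix

\section{Standard matrix inequalities}

\begin{lemma}\label{lem:pinch}
Let $Y\succ0$, let $P$ be an orthogonal projection, and put $Y'=PYP+\vI-P$. Then $h(Y')\le h(Y)$, with equality only if $Y'=Y$.
\end{lemma}
\begin{proof}
Write $Y$ in blocks with respect to $P$ and $\vI-P$. Then
\[
 h(Y)-h(Y')=h(Y_{22})+\log\frac{\det Y_{11}\det Y_{22}}{\det Y}.
\]
The first term is nonnegative and vanishes only if $Y_{22}=\vI$. By Fischer's inequality \citep{HJ}, the second is nonnegative and vanishes only if $Y_{12}=0$.
\end{proof}

\begin{lemma}\label{lem:conj}
If $Y\succ0$ and $\vI+C\succ0$, then
\[
 h(Y)+\langle C,Y-\vI\rangle=h\bigl((\vI+C)^{1/2}Y(\vI+C)^{1/2}\bigr)-h(\vI+C).
\]
Hence the left-hand side is at least $-h(\vI+C)$, with equality at $Y=(\vI+C)\inv$.
\end{lemma}
\begin{proof}
Expand both sides, and use $h\ge0$ and $h(\vI)=0$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $\sigma_1\ge\sigma_2\ge\dots\ge0$ and $p\ge1$, then $\sum_{j>p}\sigma_j^2\le(\sum_j\sigma_j)^2/(4p)$.
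\end{lemma}
\begin{proof}
The left-hand side is at most $\sigma_p\sum_{j>p}\sigma_j\le p\inv(\sum_{j\le p}\sigma_j)(\sum_{j>p}\sigma_j)$. Apply the inequality of arithmetic and geometric means.
\end{proof}

\section{Proof of Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:form}}

Since $\det\Gamma(\mathcal N(\mu,\Sigma))=\det\Sigma$, the formula for the KL divergence between Gaussians can be written as
\begin{equation}\label{eq:KL}
 2\KL{p}{q}=\tr\bigl(\Gamma(p)\Gamma(q)\inv-\vI\bigr)-\log\det\bigl(\Gamma(p)\Gamma(q)\inv\bigr).
\end{equation}

\paragraph{GP-ePCA.}
We have $\vI+D_i=\Gamma(p_i)\succ0$ and
\[
 D_i=e_0\mu_i\T+\mu_ie_0\T+\mu_i\mu_i\T-J(\vI-\Sigma_i)J .
\]
By Eq.~\eqref{eq:post}, $\mu_i\in H_{X_i}$, and $\vI-\Sigma_i$ is positive semidefinite with range in $H_{X_i}$. This gives the stated properties of $D_i$.

Every $Y\succ0$ has a unique representation $Y=\Gamma(q)\inv+(c-1)e_0e_0\T$. Here $q$ is determined by $YJ$, and $c>0$ is the Schur complement of the $H$-block of $Y$. We have $\det Y=c\det\Gamma(q)\inv$ and $(D_i)_{00}=0$. So Eq.~\eqref{eq:KL} and Lemma~\ref{lem:conj} give
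\[
 \ell_i(Y)=2\KL{p_i}{q}-h(\Gamma(p_i))+(c-1-\log c).
\]
The value of $c$ affects neither admissibility nor support, so $c=1$ at every minimizer.

\paragraph{GP-mPCA.}
Here $D_i\succeq0$, $\tr D_i\le t_{\mathrm m}$, and $D_i$ vanishes on $H\ominus H_{X_i}$. The matrices $Y\succ0$ with $Y_{00}=1$ are exactly the matrices $\Gamma(q)$. By Eq.~\eqref{eq:post}, $D_i$ agrees with $\Gamma(p_i)\inv-\vI$ except in the $(0,0)$ entry, where $Y-\vI$ is zero. Therefore
\[
 \ell_i(\Gamma(q))=2\KL{q}{p_i}-h(\Gamma(p_i)\inv).
\]

\paragraph{Both cases.}
The condition $\dim\cW\le L+1$ says that $(q_i)$ is a fit of rank $L$. The condition $\Delta_iQ_V=0$ says that $q_i\in\cT(V)$. By Lemma~\ref{lem:conj}, each $\ell_i$ is bounded below and has compact sublevel sets in the positive definite cone. The constraints are closed, and they are satisfied by $Y_i=\vI$. Hence the minimum is attained. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

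We have $Y_i'\succ0$ and $Y_i'-\vI=P\Delta_iP$, so $(Y_i')$ is supported on $V$. Since $P$ commutes with $J$, the entries of $(Y_i'-\vI)J=P\Delta_iJP$ are fixed linear combinations of the entries of $\Delta_iJ$. Since $Pe_0=e_0$, the $(0,0)$ entry is unchanged. So $(Y_i')$ is admissible.

Next, $\Delta_i-P\Delta_iP=\Delta_iQ+Q\Delta_i-Q\Delta_iQ$. Using the symmetry of $D_i$ and $\Delta_i$, we get
\[
 \ell_i(Y_i')-\ell_i(Y_i)=h(Y_i')-h(Y_i)-\bigl\langle D_iQ,(2\vI-Q)\Delta_iQ\bigr\rangle .
\]
Because $Q=JQ$, we have $\Delta_iQ=\sum_lw_{il}U_lQ$. The average of the last inner product is therefore
\[
 \sum_l\bigl\langle B_lQ,(2\vI-Q)U_lQ\bigr\rangle .
\]
Since $\|2\vI-Q\|\le2$, its absolute value is at most $2\|BQ\|_F\|UQ\|_F$. The remaining assertions follow from Lemma~\ref{lem:pinch}. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}

The gradient of $\ell_i$ at $Y_i$ is the symmetric matrix
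\[
 \vI+D_i-Y_i\inv=D_i+Y_i\inv\Delta_i .
\]
Let $T$ be symmetric with $T_{00}=0$. For small $|u|$ the tuple $(Y_i+uw_{il}T)$ is admissible, because the new entries still belong to $\cW$. Differentiating at $u=0$ shows that $\Ei[w_{il}(D_i+Y_i\inv\Delta_i)]$ vanishes outside the $(0,0)$ entry. Multiplying on the right by $J$ gives
\[
 B_l+\sum_{l'}\Ei[w_{il}w_{il'}Y_i\inv]\,U_{l'}=0\qquad(l=1,\dots,r),
\]
which is $\cF U=-B$.

The tuple $(\vI+(1+u)\Delta_i)$ is also admissible for small $|u|$. Differentiating at $u=0$ and computing the trace in the eigenbasis of $Y_i$, we obtain
\[
 0=\Ei\sum_j(\lambda_{ij}-1)\bigl(g_{ij}-\lambda_{ij}\inv\bigr)
  =\Ei\sum_j\bigl[\delta_{ij}-(\sqrt{g_{ij}}-1)^2\bigr].
\]
Since $(\sqrt g-1)^2\le|g-1|$, Eq.~\eqref{eq:basic} gives $\Ei\sum_j\delta_{ij}\le t$. \qed

\subsection{Proof of Lemma~\ref{lem:basis}}

We first bound $\Ei\tau_i$. By Eq.~\eqref{eq:basic}, at most $2t$ indices $j$ have $g_{ij}<1/2$. So at least $\nu-2t\ge2t$ indices $j\le\nu$ have $g_{ij}\ge1/2$. For each of them, Eq.~\eqref{eq:basic} gives $\tau_i\le\lambda_{ij}\le2\sqrt2+2\delta_{ij}$. Averaging over these indices, we find
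\[
 \tau_i\le2\sqrt2+\frac1t\sum_j\delta_{ij}.
\]
Lemma~\ref{lem:stat} now yields $\Ei\tau_i\le2\sqrt2+1<4$.

The required basis exists: it is any orthonormal basis of $\cW$ for the inner product $\Ei[a_ib_i/\tau_i]$. It satisfies $\Ei[\|w_i\|^2/\tau_i]=r$. By the triangle and Cauchy--Schwarz inequalities,
\[
 \|B\|_1\le\Ei\bigl[\|w_i\|\,\|D_i\|_1\bigr]
 \le t\,(\Ei\tau_i)^{1/2}\bigl(\Ei[\|w_i\|^2/\tau_i]\bigr)^{1/2}\le2\sqrt r\,t .
\]

Let $R_i$ be the projection onto the span of $v_{i1},\dots,v_{i,\nu-1}$. Then $Y_i\inv\succeq\tau_i\inv(\vI-R_i)$, and so
\[
 \cF\succeq\vI-\mathcal R,\qquad
 \mathcal R=\Ei\bigl[\tau_i\inv w_iw_i\T\otimes R_i\bigr]\succeq0 .
\]
We have $\tr\mathcal R=r(\nu-1)\le4rt$, so $\mathcal R$ has at most $8rt$ eigenvalues above $1/2$. By the min--max principle, $\cF$ has at most $8rt$ eigenvalues below $1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}

We first check that $\vI+D_i\succeq\kappa\inv\vI$. For GP-mPCA this is clear. For GP-ePCA, Eq.~\eqref{eq:post} gives $\mu_i\T\Sigma_i\inv\mu_i\le\beta\sum_a\tilde y_{ia}^2$. Hence
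\[
 (\vI+D_i)\inv=\Gamma(p_i)\inv\preceq\vI+\beta\sum_a\psi_{ia}\psi_{ia}\T\preceq\kappa\vI .
\]
Thus $g_{ij}\ge1/\kappa$ in both cases. By Eq.~\eqref{eq:basic},
\[
 \|\Delta_i\|\le\max\{1,\lambda_{i1}\}\le2\sqrt\kappa+\kappa\delta_{i1},
\]
and Lemma~\ref{lem:stat} gives $\Ei\|\Delta_i\|\le\kappa(t+2)$.

Replacing $Y_i$ by another member $Y_{i'}$ of the tuple preserves admissibility. By global optimality,
\[
 \ell_i(Y_i)\le\ell_i(Y_{i'})\le\ell_{i'}(Y_{i'})+2t\|\Delta_{i'}\| .
\]
We average over $i'$. The optimal objective is at most $0$, which is its value at the tuple $(\vI,\dots,\vI)$. Therefore $\ell_i(Y_i)\le2\kappa t(t+2)$ for every $i$.

On the other hand,
\[
 \ell_i(Y_i)=\sum_j\bigl[g_{ij}(\lambda_{ij}-1)-\log\lambda_{ij}\bigr].
\]
Each term is at least $1-g_{ij}+\log g_{ij}\ge-\kappa|g_{ij}-1|$, so the terms with $j\ge2$ sum to at least $-\kappa t$. We may assume that $\lambda=\lambda_{i1}\ge1$. Using $\log\lambda\le\lambda/(2\kappa)-1+\log(2\kappa)$ and $\log(2\kappa)\le\kappa$, the first term is at least
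\[
 \frac{\lambda-1}\kappa-\log\lambda\ge\frac\lambda{2\kappa}-\kappa .
\]
Combining these bounds,
\[
 \lambda\le2\kappa\bigl[2\kappa t(t+2)+\kappa t+\kappa\bigr]\le4\kappa^2(t+2)^2 .
\]
This proves the lemma. \qed

\end{document}
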